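\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\var}{\mathbf{Var}}
\newcommand{\expec}{\mathbf{E}}
\newcommand{\prob}{\mathbf{P}}

\title{Learning Particle Filters from a Cold Start\\
via Stochastic Convex Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the variance of a particle filter's estimate of an integral,
with multinomial resampling and any fixed number of particles, is a convex
function of the parameters of exponential family proposals and log-linear
twisting functions. We then give a method that, from any starting point, finds
in polynomial time a parameter whose expected squared relative error, truncated
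at any prescribed polynomial level, is at most the least relative variance in
the family plus $\varepsilon$. The method needs polynomial bounds on the
parameters and statistics, and it needs draws from the normalized integrand,
which are free when a filter is tuned on data simulated from its model.
If the proposals are fixed, or each step chooses among polynomially many values,
no other hypothesis is made on the integrand; otherwise we assume a one-step
coverage bound. We assume no mixing, no moment bound on the weights, and no
realizability. Neither the draws nor the truncation can be dispensed with.
\end{abstract}

\section{Introduction}
Consider the task of estimating
\[
I(y)=\int\gamma(x;y)\;dx,\qquad x=(x_1,\ldots,x_L),
\]
where $\gamma\ge0$, $dx$ is a product of $\sigma$-finite measures, and
$0<I(y)<\infty$. The \emph{instance} $y$ is random. In the main example,
$\gamma$ is the joint density of a latent sequence $x$ and data $y$, and $I(y)$
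is the likelihood. A single integral is the case of constant $y$.
We write $\pi=\gamma/I$ and $x_{1:t}=(x_1,\ldots,x_t)$. Every function of $x$
below may depend on $y$, which we drop from the notation.

Importance sampling draws $X$ from a density $q$ and returns $\gamma(X)/q(X)$.
Ryu and Boyd \cite{ryu2014} showed that the variance of this estimator is convex
in the natural parameter when $q$ ranges over an exponential family, and that
stochastic gradient descent attains the optimal variance asymptotically.
Two obstacles remain when $L$ is large. First, even the optimal variance is
typically exponential in $L$. Second, the remainder in their bound involves fourth
moments of the weights over the whole parameter set. It is exponentially large
when the starting point is exponentially bad, which is when adaptation is
needed most.

The usual answer to the first obstacle is the particle filter
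\cite{delmoral2004}. It is specified by \emph{proposals} $q_t$ and
\emph{intermediate targets} $\gamma_t$, which we take to be
\begin{align*}
q_t^\theta(x_t\mid x_{1:t-1})
&=\exp\big(\theta^TT_t(x_{1:t})-A_t(\theta;x_{1:t-1})\big)\,h_t(x_{1:t}),
&&1\le t\le L,\\
\gamma_t^\theta(x_{1:t})
&=\exp\big(\theta^TU_t(x_{1:t})\big)\,\tilde h_t(x_{1:t}),
&&1\le t<L,
\end{align*}
with $\gamma_0^\theta=1$ and $\gamma_L^\theta=\gamma$. The functions $h_t$ and
$\tilde h_t$ are positive, and $A_t$ normalizes $q_t^\theta$. The factor
$\exp(\theta^TU_t)$ is called a \emph{twisting function}. The parameter lies in a
compact convex set $\Theta\subseteq\reals^p$, interior to the set on which each
$A_t$ is finite. No Markov structure is assumed.

The filter keeps $N$ particles $X_t^1,\ldots,X_t^N$, which are sequences of
length $t$, and a probability vector $\bar w_t$. It starts with empty sequences and
uniform $\bar w_0$. At step $t$, independently for each $i$, it draws a label
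$a_t^i\sim\bar w_{t-1}$ and forms $X_t^i$ by extending $X_{t-1}^{a_t^i}$ with a
draw from $q_t^\theta$. It then sets $\bar w_t^i\propto w_t(X_t^i)$, where
\[
w_t(x_{1:t})=\frac{\gamma_t^\theta(x_{1:t})}
{\gamma_{t-1}^\theta(x_{1:t-1})\,q_t^\theta(x_t\mid x_{1:t-1})}.
\]
The estimate is
\[
\hat I=Z_L,\qquad Z_t=\prod_{r=1}^t\frac1N\sum_{i=1}^Nw_r(X_r^i).
\]
It is unbiased for every $\theta$, and for $N=1$ it is the importance sampling
estimate. The figure of merit is the relative variance, averaged over instances,
\[
V(\theta)=\expec(\hat I/I-1)^2,\qquad V^\star=\inf_{\theta\in\Theta}V(\theta).
\]
A good $\theta$ can make $V$ bounded with $N$ of order $L$, while a poor one makes
it exponential in $L$.

Our first result is that $V$ is convex for every $N$ and $L$. Thus the
convexity of \cite{ryu2014} survives the interaction between particles, and it
extends to the twisting functions, which have no counterpart in importance sampling.

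Our second and main result deals with the second obstacle. Suppose that we can
draw independent \emph{training pairs} $(y,x)$, with $x\sim\pi$ given $y$. When
$\gamma$ is the joint density of a model, this just means simulating the model.
Given $K>2$ and $\varepsilon\in(0,1]$, our method, \textsc{Convex AdaPF}, returns
a parameter at which the filter, with the same $N$ particles, satisfies
\begin{equation}
\expec\min\big\{(\hat I/I-1)^2,\,(K-1)^2\big\}\le V^\star+\varepsilon .
\label{e-intro}
\end{equation}
The expectation is over the training, a new instance, and the run.
The cost is polynomial in $L$, $N$, $K$, $1/\varepsilon$, the diameter of
$\Theta$, a bound on the statistics $T_t$ and $U_t$, and a one-step coverage
constant. The last is automatically controlled if the proposals are fixed or the
$x_t$ take polynomially many values. The starting point is arbitrary, and the
variances met along the way do not enter the bound. In short, under these
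conditions, if some filter in the family works, then one that works as well
(up to truncation) can be found in polynomial time.

\section{Convexity of the variance}
\label{s-convex}
Fix $x$ with $\gamma(x)>0$. A run \emph{pinned to $x$} proceeds as above, except that
particle $1$ is overwritten with $X_t^1=x_{1:t}$ at every step. The label $a_t^1$
is still drawn, though it has no effect on the particles. We call an ordinary run
\emph{free}, and write $\expec_\theta$ and $\expec_{\theta,x}$ for expectation over free
and pinned runs. The next lemma is the basic identity of
\cite{andrieu2010}; the appendix recalls its short proof.

\begin{lm}
\label{lm-bias}
After $t$ steps of a free run, select a particle according to $\bar w_t$, and swap
labels so that it and all its ancestors have label $1$. For any nonnegative function $F$
of the relabeled system,
\[
\expec_\theta[Z_tF]=\int\gamma_t^\theta(x_{1:t})\,\expec_{\theta,x}F\;dx_{1:t},
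\]
where runs with $Z_t=0$ contribute zero. In particular $\expec_\theta\hat I=I$, and
\begin{equation}
\expec_{x\sim\pi}\expec_{\theta,x}F(\hat I)=\expec_\theta\big[(\hat I/I)F(\hat I)\big].
\label{e-bias}
\end{equation}
\end{lm}

So the pinned estimate is the size-biased version of the free one. Writing
$m(\theta,x)=\expec_{\theta,x}\hat I$, we have
\[
M(\theta):=1+V(\theta)=\expec\big[m(\theta,x)/I\big],
\]
with the expectation over a training pair.

At the end of a pinned run, draw $J_L\sim\bar w_L$ and follow the labels backward,
$J_{t-1}=a_t^{J_t}$. Let $z_t=X_t^{J_t}$, and let $c_t$ be $1$ if $J_t=1$ and $0$
otherwise. We call $(c_t,z_t)_{t\le L}$ the \emph{line} of the run. It
defines a random function on $\Theta$,
\begin{equation}
\Delta(\theta')=\sum_{t:\,c_t=1}\log
\frac{\gamma_{t-1}^{\theta'}(z_{t-1})}
{\gamma_{t-1}^{\theta'}(x_{1:t-1})\,q_t^{\theta'}(x_t\mid x_{1:t-1})}.
\label{e-delta}
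\end{equation}
Each term is $A_t(\theta';x_{1:t-1})$ plus an affine function, so $\Delta$ is convex.
With $U_0=0$, its gradient is
\begin{equation}
\nabla\Delta(\theta)=\sum_{t:\,c_t=1}
\big(\nabla A_t(\theta;x_{1:t-1})-T_t(x_{1:t})+U_{t-1}(z_{t-1})-U_{t-1}(x_{1:t-1})\big).
\label{e-grad}
\end{equation}

\begin{thm}
\label{thm-convex}
For every $N\ge1$ and all $\theta,\theta'\in\Theta$,
\begin{equation}
\expec_{\theta,x}\big[\hat I\exp(\Delta(\theta')-\Delta(\theta))\big]=m(\theta',x).
\label{e-key}
\end{equation}
Consequently $\log(1+V)$ and $V$ are convex functions from $\Theta$ to $[0,\infty]$.
\end{thm}
\begin{proof}
Let $\omega_t^i$ be the line of length $t$ traced back from $J_t=i$. Define a measure
on lines of length $t$ by
\[
\mu_t(F)=\expec_{\theta,x}\Big[Z_t\sum_i\bar w_t^iF(\omega_t^i)\Big]
=\expec_{\theta,x}\Big[Z_{t-1}\frac1N\sum_iw_t(X_t^i)F(\omega_t^i)\Big].
\]
Condition on the first $t-1$ steps. Every label $a_t^i$, including $a_t^1$, has
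law $\bar w_{t-1}$. For $i\ne1$, the density of the proposal cancels the one in the
weight. For $i=1$, the weight is the constant $w_t(x_{1:t})$. Hence $\mu_t$ is
obtained from $\mu_{t-1}$ by extending each line in one of two ways:
\begin{equation}
\begin{array}{lll}
c_t=0,&z_t=(z_{t-1},v),&\text{with weight }
\displaystyle\Big(1-\frac1N\Big)
\frac{\gamma_t^\theta(z_t)}{\gamma_{t-1}^\theta(z_{t-1})}\,dv,\\[2.5ex]
c_t=1,&z_t=x_{1:t},&\text{with weight }\displaystyle\frac1N\,w_t(x_{1:t}).
\end{array}
\label{e-kernel}
\end{equation}
Let $\nu$ be the measure on lines of length $L$ built in the same way from the
weights $(1-1/N)\,dv$ and $1/N$. It does not involve $\theta$. In both cases, the
weight in \eqref{e-kernel} is that of $\nu$ times
$\gamma_t^\theta(z_t)/\gamma_{t-1}^\theta(z_{t-1})$, and when $c_t=1$ there is a further
factor, the exponential of the $t$th term of $\Delta(\theta)$. The ratios telescope, so
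\begin{equation}
d\mu_L=\gamma(z_L)\exp(\Delta(\theta))\,d\nu .
\label{e-density}
\end{equation}
The left side of \eqref{e-key} is the integral of
$\exp(\Delta(\theta')-\Delta(\theta))$ against $\mu_L$, which is
$\int\gamma(z_L)\exp(\Delta(\theta'))\,d\nu$. By \eqref{e-density} at $\theta'$, this
equals $m(\theta',x)$.

Now divide \eqref{e-key} by $I$ and average over training pairs, with $\theta$ held
fixed. This expresses $M(\theta')$ as an integral of log-convex functions of $\theta'$.
By H\"older's inequality $M$ is log-convex, and therefore convex.
\end{proof}

Identity \eqref{e-key} says more than convexity. One pinned run, made at any
parameter, produces a log-convex function that is an unbiased estimate of
$m(\cdot,x)$ at all parameters at once.

\section{The method}
\label{s-method}
Theorem~\ref{thm-convex} already carries the guarantee of \cite{ryu2014} over to particle
filters, for a single instance and without training pairs. Relabel a free run as in
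Lemma~\ref{lm-bias}, draw fresh labels $a_t^1\sim\bar w_{t-1}$ and a line, and put
$g=\hat I^2\nabla\Delta(\theta)$, or $g=0$ if $\hat I=0$. Suppose that
$\expec\|g\|_2^2\le G_0^2$ on $\Theta$. Lemma~\ref{lm-bias}, \eqref{e-key}, and
$\exp(\Delta(\theta')-\Delta(\theta))\ge1+\nabla\Delta(\theta)^T(\theta'-\theta)$ give
\[
I^2V(\theta')\ge I^2V(\theta)+(\expec g)^T(\theta'-\theta).
\]
These are the only properties of the gradient used in the proof of
\cite[Theorem~2]{ryu2014}. So projected stochastic gradient descent with steps
$C/\sqrt i$ makes the average of $n$ estimates unbiased, with variance at most
$I^2V^\star/n+(D^2/2C+CG_0^2)/n^{3/2}$, where $D$ bounds the diameter of $\Theta$.
But $G_0$ involves $\hat I^4$, and $G_0/I^2$ can be exponentially large.

To avoid this we would like to use pinned runs and the clipped gradient
$\min\{\hat I/I,K\}\nabla\Delta$. This requires $I(y)$, the quantity that we are trying
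to learn to compute. We break the circle by learning the later steps first.

\paragraph{Restarts.}
For $0\le s\le L$, let
\[
I_s=I_s(x_{1:s})=\int\gamma(x_{1:s},v)\;dv,
\]
so that $I_0=I$ and $\pi(x_{1:s})=I_s/I$. A run \emph{restarted from $x_{1:s}$} begins with
all particles equal to $x_{1:s}$, replaces $\gamma_s^\theta$ by $1$, and performs steps
$s+1,\ldots,L$. For $s=L$ it simply returns $\gamma(x)$. This is a filter of the same
form for the instance $(y,x_{1:s})$, with integral $I_s$, so \S\ref{s-convex} applies to
it. We write $m_s(\theta,x)$ for its mean when it is pinned to $x$.

\paragraph{References.}
Suppose that we already have a parameter $\hat\theta_{s+1}$ for restarts from prefixes of
length $s+1$. (None is needed when $s+1=L$.) Fix positive \emph{helper} densities
$\bar q_t(x_t\mid x_{1:t-1})$ and an integer $k$. Given a training pair, set $v^1=x_{s+1}$
and draw $v^2,\ldots,v^k$ independently from $\bar q_{s+1}(\cdot\mid x_{1:s})$. Restart an
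independent run with parameter $\hat\theta_{s+1}$ from each $(x_{1:s},v^j)$. The first is
pinned to $x$ and the others are free. With $\hat I^j$ denoting their estimates, the
\emph{reference} is
\begin{equation}
R=\frac1k\sum_{j=1}^k\frac{\hat I^j}{\bar q_{s+1}(v^j\mid x_{1:s})}.
\label{e-ref}
\end{equation}
It will stand in for $I_s$.

\paragraph{The iteration.}
\textsc{Convex AdaPF} has stages $s=L-1,\ldots,0$. Stage $s$ starts from any
$\theta_1\in\Theta$ and does the following for $i=1,\ldots,n$.
\begin{enumerate}
\item Draw a new training pair $(y,x)$.
\item Make a run with parameter $\theta_i$, restarted from $x_{1:s}$ and pinned to $x$.
Let $\hat I_i$ be its estimate and $\Delta_i$ its function \eqref{e-delta}.
\item Compute a reference $R_i$ by \eqref{e-ref}.
\item With $\Pi$ the Euclidean projection onto $\Theta$, set
\[
\theta_{i+1}=\Pi\Big(\theta_i-\eta\min\Big\{\frac{\hat I_i}{H_sR_i},1\Big\}
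\nabla\Delta_i(\theta_i)\Big).
\]
\end{enumerate}
The stage ends by choosing $\hat\theta_s$ uniformly from $\theta_1,\ldots,\theta_n$. The output
is $\hat\theta_0$. The clipping levels are $H_0=K$ and $H_s=H$ for $s\ge1$.
Pinning, restarts, and references are used only in training. The result is an
ordinary particle filter, and its estimate is exactly unbiased.

\section{Analysis}
\label{s-analysis}
Three constants enter the analysis. Let $D>0$ bound the diameter of $\Theta$. Let $G>0$
satisfy $\expec\|\nabla\Delta(\theta)\|_2^2\le G^2$ for all $\theta\in\Theta$ and all $s$, where
the expectation is over a training pair and a pinned run restarted from $x_{1:s}$.
If $\|T_t\|_2$ and $\|U_t\|_2$ are at most $B$, then \eqref{e-grad} allows $G=4LB$.
Thus $DG$ is on the scale of the \emph{logarithms} of the weights. Finally, $\kappa\ge1$
measures how well the helpers cover a single step of $\pi$:
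\begin{equation}
\expec\sqrt{\frac{\pi(x_t\mid x_{1:t-1})}{\bar q_t(x_t\mid x_{1:t-1})}}\le\sqrt\kappa,
\qquad t=1,\ldots,L.
\label{e-cover}
\end{equation}
If each $x_t$ takes at most $\kappa$ values, uniform helpers satisfy \eqref{e-cover} for
every integrand.

\begin{thm}
\label{thm-main}
Let $K>2$ and $0<\varepsilon\le1$. Assume one of the following.
\begin{itemize}
\item[(a)] The bound \eqref{e-cover} holds.
\item[(b)] We have $q_t^\theta\le\Lambda\bar q_t$ for all $t$ and all $\theta\in\Theta$, and we
set $\kappa=\Lambda NK$. (For fixed proposals, take $\bar q_t=q_t$ and $\Lambda=1$.)
\end{itemize}
Run \textsc{Convex AdaPF} with
\[
\delta=\frac{\varepsilon}{8KL},\qquad
H=\frac{8NK}{\delta^3},\qquad
k=\Big\lceil\frac{H\kappa}{\delta^4}\Big\rceil,\qquad
n=\Big\lceil\frac{D^2G^2}{\delta^2}\Big\rceil,\qquad
\eta=\frac{D}{G\sqrt n}.
\]
Let $W=\hat I/I$ for a free run with parameter $\hat\theta_0$ on a new instance. Then
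\begin{equation}
\expec\big[W\min\{W,K\}\big]\le1+V^\star+\varepsilon .
\label{e-main}
\end{equation}
The method uses $Ln$ training pairs, $Ln$ projections, and $Ln(k+1)$ runs, each with at most
$NL$ particle moves.
\end{thm}

By polynomial time we mean that these counts are polynomial, with drawing from and
evaluating the given densities, statistics, and $\nabla A_t$ taken as basic operations.

The proof needs two lemmas. The first says that a good filter is still fairly good when
restarted from a typical prefix. This is what lets us do without a mixing assumption.

\begin{lm}
\label{lm-restart}
For $\theta\in\Theta$ and $1\le s\le L$,
\[
\expec\sqrt{\frac{m_s(\theta,x)}{I_s}}\le\sqrt{NM(\theta)},\qquad
\expec\sqrt{\frac{\pi(x_s\mid x_{1:s-1})}{q_s^\theta(x_s\mid x_{1:s-1})}}\le\sqrt{NM(\theta)}.
\]
\end{lm}
\begin{proof}
Assume $M(\theta)<\infty$, drop $\theta$ from the notation, and write $q_s$ for
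$q_s(x_s\mid x_{1:s-1})$. Put
\[
\rho=\rho(x_{1:s-1})=\frac{\gamma_{s-1}(x_{1:s-1})}{\expec_{\theta,x}Z_{s-1}},
\]
with $\rho=1$ if $s=1$. Jensen's inequality and Lemma~\ref{lm-bias}, with $F=1/Z_{s-1}$, give
$\int\rho\;dx_{1:s-1}\le1$.

In the proof of Theorem~\ref{thm-convex}, the lines with $c_s=1$ have $\mu_s$-mass
\[
\frac1N\,w_s(x_{1:s})\,\expec_{\theta,x}Z_{s-1}=\frac{\gamma_s(x_{1:s})}{N\rho\,q_s}.
\]
They all end at $x_{1:s}$. From there on, the weights \eqref{e-kernel} are those of the
restarted run, apart from one factor $1/\gamma_s(x_{1:s})$. Discarding all other lines gives
\begin{equation}
m\ge\frac{m_s}{N\rho\,q_s}.
\label{e-restart}
\end{equation}
In particular $\rho>0$ almost surely, and
\[
\frac{m_s}{I_s}\le\frac mI\cdot\frac{N\rho\,q_s}{\pi(x_{1:s})}.
\]
The two factors have means $M$ and at most $N$. The Cauchy--Schwarz inequality proves the
first claim.

By \eqref{e-bias} for the restarted run, $\expec[m_s\mid y,x_{1:s}]$ is the second moment of
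an unbiased estimate of $I_s$, divided by $I_s$. It is therefore at least $I_s$. Now
\eqref{e-restart} gives
\[
NM\ge\expec\Big[\frac{\pi(x_{1:s-1})}{\rho}\cdot\frac{\pi(x_s\mid x_{1:s-1})}{q_s}\Big].
\]
Since $\expec[\rho/\pi(x_{1:s-1})]\le1$, Cauchy--Schwarz proves the second claim.
\end{proof}

The second lemma concerns the reference. At stage $s$, put $\xi=I_s/R$. Let $W_s$ be the
estimate, divided by $I_s$, of a run with parameter $\hat\theta_s$ that is restarted from
$x_{1:s}$ and pinned to a new training pair. Define
\[
e_s=\expec(1-\xi)_+,\qquad d_s=\expec(1-H/W_s)_+ .
\]
Both expectations include the randomness of training. Since $W_L=1$, we have $d_L=0$.

\begin{lm}
\label{lm-ref}
At every stage $\expec\xi\le1$. If \eqref{e-cover} holds, then $e_s\le d_{s+1}+2\delta$.
\end{lm}
\begin{proof}
Condition on $y$, $x_{1:s}$, and $\hat\theta_{s+1}$, and write $R/I_s=\bar Y$, the average of
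$Y_1,\ldots,Y_k$. Let $\expec^\circ$ refer to the experiment in which $v^1$ is also drawn from
the helper and the first run is also free. Under $\expec^\circ$ the $Y_j$ are independent
and identically distributed with mean $1$. Lemma~\ref{lm-bias}, integrated over $v^1$, gives
$\expec F(Y_1)=\expec^\circ[Y_1F(Y_1)]$. By symmetry,
$\expec F(\bar Y)=\expec^\circ[\bar YF(\bar Y)]$. It follows that
\[
\expec\xi=\prob^\circ(\bar Y>0)\le1,\qquad
\expec(1-\xi)_+=\expec^\circ(\bar Y-1)_+ .
\]
Let $Q=H\kappa/\delta^2$. Under $\expec^\circ$, the variable $\min\{Y_j,Q\}$ has mean at most $1$
and variance at most $Q$. Therefore
\[
\expec^\circ(\bar Y-1)_+\le\sqrt{Q/k}+\expec^\circ(Y_1-Q)_+\le\delta+\expec(1-Q/Y_1)_+ .
\]

Now remove the conditioning. We have $Y_1=\zeta W_{s+1}$, where $\zeta$ is the ratio under
the square root in \eqref{e-cover} for $t=s+1$. By Markov's inequality,
$\zeta>\kappa/\delta^2$ has probability at most $\delta$. Otherwise $Q/Y_1\ge H/W_{s+1}$.
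So $\expec(1-Q/Y_1)_+\le\delta+d_{s+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Fix any $\theta_\star\in\Theta$. We show that the left side of \eqref{e-main} is at most
$M(\theta_\star)+\varepsilon$. That side is at most $K$, so we may assume
$M(\theta_\star)\le K$. In case (b), Lemma~\ref{lm-restart} at $\theta_\star$ then gives
\eqref{e-cover}, so \eqref{e-cover} holds in both cases.

\emph{Each stage is gradient descent on convex functions.}
Let $\varphi(u)=u$ for $u\le1$ and $\varphi(u)=1+\log u$ for $u>1$. The function
$r\mapsto\varphi(e^r)$ has derivative $\min\{e^r,1\}$, so it is convex, increasing, and
$1$-Lipschitz. Also
\begin{equation}
\min\{u,1\}\le\varphi(u)\le\min\{u,\,2u^{1/3}\}.
\label{e-phi}
\end{equation}
At stage $s$, define the convex functions
\[
f_i(\theta)=\varphi\Big(\frac{\hat I_i}{H_sR_i}
\exp\big(\Delta_i(\theta)-\Delta_i(\theta_i)\big)\Big).
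\]
The update is $\theta_{i+1}=\Pi(\theta_i-\eta\nabla f_i(\theta_i))$. Convexity of $f_i$ and
nonexpansivity of $\Pi$ give, as in \cite{zinkevich2003},
\[
f_i(\theta_i)\le f_i(\theta_\star)
+\frac{\|\theta_i-\theta_\star\|_2^2-\|\theta_{i+1}-\theta_\star\|_2^2}{2\eta}
+\frac\eta2\|\nabla\Delta_i(\theta_i)\|_2^2 .
\]
Let $i$ be uniform on $\{1,\ldots,n\}$ and put
\[
S=\hat I_i/I_s,\qquad
S_\star=S\exp\big(\Delta_i(\theta_\star)-\Delta_i(\theta_i)\big),\qquad
\xi=I_s/R_i,
\]
where $I_s$ is evaluated at the $i$th pair. Averaging, and using $DG/\sqrt n\le\delta$, we get
\begin{equation}
\expec\varphi(S\xi/H_s)\le\expec\varphi(S_\star\xi/H_s)+\delta .
\label{e-regret}
\end{equation}
The $i$th pair is independent of $\theta_i$, so $S$ has the law of $W_s$. By
\eqref{e-key}, whatever $\theta_i$ may be,
\begin{equation}
\expec[S_\star\mid\theta_i,y,x]=m_s(\theta_\star,x)/I_s .
\label{e-star}
\end{equation}

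\emph{The stages $s\ge1$.}
By \eqref{e-star}, Jensen's inequality, and Lemma~\ref{lm-restart}, we have
$\expec\sqrt{S_\star}\le\sqrt{NK}$. The variables $S_\star$ and $\xi$ are dependent, but
H\"older's inequality gives
\[
\expec(S_\star\xi)^{1/3}\le\big(\expec\sqrt{S_\star}\big)^{2/3}(\expec\xi)^{1/3}\le(NK)^{1/3}.
\]
Then \eqref{e-phi} and \eqref{e-regret} yield
\[
\prob(S\xi>H)\le2(NK/H)^{1/3}+\delta=2\delta .
\]
When $S\xi\le H$, we have $(1-H/S)_+\le(1-\xi)_+$. Hence $d_s\le e_s+2\delta$.
Together with Lemma~\ref{lm-ref} and $d_L=0$, this shows that the errors only add up
from stage to stage:
\[
e_0\le(4L-2)\delta .
\]

\emph{The stage $s=0$.}
Here $H_0=K$, and $\expec S_\star=M(\theta_\star)$ by \eqref{e-star}. For the left side of
\eqref{e-regret}, we use
\[
K\varphi(S\xi/K)\ge\min\{S\xi,K\}\ge\min\{S,K\}-K(1-\xi)_+ .
\]
For the right side, the Lipschitz property gives
\[
K\varphi(S_\star\xi/K)\le K\varphi(S_\star/K)+K(\log\xi)_+\le S_\star+K(\xi-1)_+ .
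\]
Since $\expec\xi\le1$, we have $\expec(\xi-1)_+\le e_0$. Altogether,
\[
\expec\min\{S,K\}\le M(\theta_\star)+2Ke_0+K\delta\le M(\theta_\star)+\varepsilon .
\]
By \eqref{e-bias}, the left side is $\expec[W\min\{W,K\}]$.
\end{proof}

The truncation is harmless when a polynomial number of runs are averaged.

\begin{cor}
Under the assumptions of Theorem~\ref{thm-main}, the bound \eqref{e-intro} holds. The average
$\bar I_r$ of $r$ independent free runs with parameter $\hat\theta_0$ on one new instance
satisfies
\[
\expec\Big|\frac{\bar I_r}{I}-1\Big|\le
\sqrt{\frac{V^\star+\varepsilon}{r}}+\frac{2(V^\star+\varepsilon)}{K-2}.
\]
\end{cor}
\begin{proof}
Let $W'=\min\{W,K\}$ and $b=\expec(W-W')$. From $WW'=W'^2+K(W-W')$ and $\expec W'=1-b$ we get
\[
\expec(W'-1)^2+(K-2)b=\expec[WW']-1\le V^\star+\varepsilon .
\]
The first term is the left side of \eqref{e-intro}. For the second claim, split each run into
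$W'$ and $W-W'$, and center both parts given $(y,\hat\theta_0)$. The averages of the two parts have
mean absolute values at most $(\expec(W'-1)^2/r)^{1/2}$ and $2b$.
\end{proof}

If each $x_t$ is a long vector, condition \eqref{e-cover} can be demanding. It is enough to
cover one coordinate at a time. The proof is in the appendix.

\begin{thm}
\label{thm-blocks}
Suppose that $x_1,\ldots,x_L$ are vectors with $L'$ coordinates in all, and that $dx$ is a product
over these coordinates. Suppose that the conditionals of each $q_t^\theta$ given an initial segment
of $x_t$, which are again exponential families, have $\Theta$ interior to their domains and admit
the same basic operations as $q_t^\theta$. Run \textsc{Convex AdaPF} with one stage per coordinate,
using such a conditional as the first proposal of a restart inside $x_t$. If $G$ is valid for these
restarts and \eqref{e-cover} holds for single coordinates, then \eqref{e-main} holds with
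$\delta=\varepsilon/(8KL')$, $H=8N(L+1)K/\delta^3$, and the same formulas for $k$, $n$, and $\eta$.
The method uses $L'n$ training pairs and $L'n(k+1)$ runs.
\end{thm}

For binary coordinates we can take $\kappa=2$, whatever the integrand.

\section{Examples}
\label{s-examples}
\paragraph{Latent sequence models.}
Let $x$ be a string over a finite alphabet, let $y$ be any noisy observation or attribute of it,
and let $\gamma$ be their joint density. Simulating the model gives training pairs, and $\kappa$ is
the size of the alphabet. So Theorem~\ref{thm-main} applies to every such model with any bounded
statistics, for example a fixed bounded embedding of $(x_{1:t},y)$.

The benchmark $V^\star$ can be small even when the family is crude. Suppose that for some $\theta$ we
have $\pi(x_t\mid x_{1:t-1})\le Cq_t^\theta(x_t\mid x_{1:t-1})$, and that $\gamma_t^\theta/I_t$ varies
by at most a factor $\lambda$ over prefixes, for each $t<L$ and each $y$. In \eqref{e-density}, write
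$\gamma(z_L)/I=\prod_tI_t(z_t)/I_{t-1}(z_{t-1})$. A step with $c_t=0$ then has total weight $1-1/N$, and a
step with $c_t=1$ has weight at most $C\lambda/N$. This gives a bound of the familiar kind
\cite{cerou2011},
\[
1+V^\star\le(1+C\lambda/N)^L ,
\]
which is at most $e$ when $N\ge C\lambda L$. The method competes with this $\theta$ without being given
any approximation to it.

\paragraph{Plain importance sampling.}
With $N=L=1$ we are in the setting of \cite{ryu2014}. Theorem~\ref{thm-blocks} covers every
exponential family on $\{0,1\}^{L'}$ with positive base density and tractable conditionals, such as a
Markov random field on a tree.

Even here, fitting the training pairs by maximum likelihood (minimizing cross-entropy) does not
achieve \eqref{e-main}. Let $x\in\{0,1\}$, $\gamma(x)=x$, $\Theta=[0,1]$, and $B\ge1$. With probability
$1/(4B)$ the instance has $1/q^\theta(1)=1+e^{B(1-\theta)}$, and otherwise it has
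$1/q^\theta(1)=1+e^\theta$. Then $M(1)<4$. But the cross-entropy has derivative at least $3/8-1/4$, so
its minimizer is $\theta=0$. There, a fraction $1/(4B)$ of the instances need about $e^B$ runs to
produce a single nonzero estimate, and for $K=B^2$ the left side of \eqref{e-main} is at least $B/4$.

\paragraph{Where convexity stops.}
Let $N=2$ and $L=3$. Let $x_1\in\{0,1\}$ be proposed uniformly, and let $x_2$ and $x_3$ take one value
each. Put $\gamma_1=e^{ax_1}$, $\gamma_2=e^{(a+b)x_1}$, and $\gamma=x_1$, with $\theta=(a,b)$. With
$u=e^a/(1+e^a)$ and $v=e^b/(1+e^b)$, direct enumeration gives
\[
\expec\hat I^\alpha=2^{\alpha-2}+\tfrac12u^{2-\alpha}
+u(1-u)(4uv)^{-\alpha}\big(2v(1-v)+2^\alpha v^2\big).
\]
For $\alpha=2$ this is $3/2+e^{-a}/4+e^{-a-b}/8$, in agreement with \eqref{e-density}.

For importance sampling, convexity holds for all R\'enyi orders $\alpha\ge1$ \cite{ryu2014}. With
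resampling it fails for every order in $[1,2)$. For $1<\alpha<2$, replace $b$ by $b_0+b$, multiply by
$e^{(\alpha-1)b_0}$, and let $b_0\to-\infty$. The limit is a positive multiple of $F(a)e^{-(\alpha-1)b}$,
where $F(a)=e^{(1-\alpha)a}(1+e^a)^{\alpha-2}$. Such a product is convex only if $\log F$ is convex, and
here $\log F$ is strictly concave. For $\alpha=1$, the quantity $\expec[\hat I\log\hat I]/|b|$ tends to
$(1-u)/2$ as $b\to-\infty$, and this is not convex in $a$.

The resampling scheme matters too. Take $L=2$ with the same $\gamma_1$ and $\gamma$, and use systematic
resampling. When the two particles differ, the number of copies of $x_1=1$ is then a randomized
rounding of $2u$. The second moment is $3/2$ at $u=1/2$, is $25/16$ at $u=2/3$, and tends to $3/2$ as
$u\to1$. So it is not convex in $a$.

\section{Remarks, extensions, and variations}
\label{s-remarks}
The closest earlier work is \cite{ryu2014} and its extension to self-normalized estimators
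\cite{akyildiz2021}. Both treat importance sampling without resampling, with constants that involve
moments of the weights. Geffner and Domke \cite{geffner2021} show that unbiased gradients of such
objectives can have exponentially small signal-to-noise ratio.

Proposals and twisting functions for particle filters have been fitted by regression
\cite{guarniero2017,heng2020}, by online forward passes \cite{procope2026}, by variational bounds
\cite{maddison2017}, and by likelihood or contrastive objectives \cite{paige2016,lawson2022,zhao2024}.
Training on simulated pairs is standard in this literature. Whiteley and Lee \cite{whiteley2014}
identify the ideal twist at fixed $N$ for a different class of algorithms, and Branchini and Elvira
\cite{branchini2021} fit mixture weights at each step by a convex program. We know of no earlier proof
that the exact variance at finite $N$ is convex in the natural parameters. Nor do we know of an earlier
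polynomial-time guarantee relative to the best filter in a family that may be misspecified.

Several ingredients are borrowed. The expansion of the second moment by coalescence times is due to
C\'erou, Del Moral, and Guyader \cite{cerou2011}, and a version for pinned runs is in
\cite{andrieu2018}. The line of \S\ref{s-convex}, redrawn whenever it meets the selected particle, is
the device that Lee and Whiteley \cite{lee2018} use to estimate the variance.
Theorem~\ref{thm-convex} adds the dependence on $\theta$. That a run pinned to simulated data rarely
underestimates the likelihood by much is the basis of bidirectional Monte Carlo \cite{grosse2015}.
Learning backward from good starting states recalls \cite{bagnell2003}, and sharpening crude estimates
through self-reducibility goes back to \cite{sinclair1989}.

The training pairs cannot be removed from Theorem~\ref{thm-main} when $\gamma$ is a black box. Let
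$\gamma$ be the indicator of a uniformly random secret string in $\{-1,1\}^L$. Take $N=1$,
$q_t^\theta(x_t)\propto e^{\theta_tx_t}$, and $|\theta_t|\le\frac12\log L$. Then
$1+V^\star\le(1+1/L)^L<3$. Suppose that a method makes $Q$ evaluations and has no pairs. If all answers are
zero, it tries at most $Q$ strings, and its output gives probability above $1/K$ to at most $K$ strings.
So, averaged over the secret, the left side of \eqref{e-main} is at least $K(1-(Q+K)2^{-L})$.
Approximate pairs do suffice. By coupling, a total variation error $\tau$ in each pair adds at most
$KLn\tau$ to the bound.

The truncation cannot be removed either. Let $N=L=1$, $x\in\{-1,0,1\}$, $y\in[0,1]$, and
$\Theta=[-B,B]$. The proposal is uniform for $y=0$, and proportional to $\exp(\theta x-B|x|)$ otherwise.
The integrand is $1$, except at one uniformly random secret instance $y_0$, where it is the indicator of
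a random secret sign $\sigma$. The instance is $y_0$ with probability $e^{-B/2}$, and $0$ otherwise. Then
$V(\sigma B)\le2e^{-B/2}$, while $V(\theta)\ge e^{B/2}$ whenever $\sigma\theta\le0$. A method with at most
$e^{B/2}/2$ pairs and finitely many evaluations learns nothing about $\sigma$ with probability at least
$1/2$. Its output therefore has $V\ge e^{B/2}$ with probability at least $1/4$, although $D=2B$, $G=2$,
and $\kappa=3$.

The polynomial in Theorem~\ref{thm-main} has high degree, and the stated parameters are not meant
for practical use. It would be valuable to find the true exponents. It would also be interesting to
know whether \eqref{e-cover} can be dropped for continuous proposals, and whether a guarantee like
\eqref{e-main} is possible for systematic resampling in spite of the loss of convexity.

\section{Appendix}
\begin{proof}[Proof of Lemma~\ref{lm-bias}]
Let $j_1,\ldots,j_t$ be the labels of the selected particle's ancestors and of the particle itself, and let
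$x_{1:t}$ be its value. In the joint density of the run and the selection, the factors that generate
this ancestry are $\prod_{r\le t}q_r^\theta(x_r\mid x_{1:r-1})\,\bar w_r^{j_r}$. Multiplying by $Z_t$ turns them
into
\[
\prod_{r\le t}\frac{q_r^\theta(x_r\mid x_{1:r-1})\,w_r(x_{1:r})}{N}=\frac{\gamma_t^\theta(x_{1:t})}{N^t}.
\]
The remaining factors form the density of a run pinned to $x$ at the positions $j_1,\ldots,j_t$. After
relabeling, the $N^t$ choices of positions contribute equally, and summing over them proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-blocks}]
A restart inside $x_t$ is a filter of the form in the introduction, so Lemma~\ref{lm-bias},
Theorem~\ref{thm-convex}, and Lemma~\ref{lm-ref} apply unchanged. The proof of
Theorem~\ref{thm-main}(a) then goes through with $L'$ stages, once we establish the first bound of
Lemma~\ref{lm-restart} for such a restart, with $N(L+1)$ in place of $N$.

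Fix $\theta$ with $M(\theta)<\infty$. Write $x_t=(x_t',x_t'')$, and let $m'$ and $I'$ be the pinned mean and
the integral for the restart from $(x_{1:t-1},x_t')$. Sort the lines of the restart from $x_{1:t-1}$ by the
first step $r\ge t$ with $c_r=1$, taking $r=L+1$ if there is none. By \eqref{e-kernel},
\[
m_{t-1}=\frac{m_t}{Nq_t(x_t\mid x_{1:t-1})}
+\sum_{r=t+1}^{L+1}\Big(1-\frac1N\Big)^{r-t}C_r
\int\gamma_{r-1}(x_{1:t-1},v_{t:r-1})\;dv_{t:r-1},
\]
where $C_{L+1}=1$ and
\[
C_r=\frac{m_r}{N\gamma_{r-1}(x_{1:r-1})\,q_r(x_r\mid x_{1:r-1})},\qquad r\le L.
\]
The sum is absent when $N=1$. When $N>1$, its integrals are almost surely positive and finite,
because $m_{t-1}$ is finite.

The same formula gives $m'$ after two changes: $q_t$ is replaced by its conditional given $x_t'$, and
the initial segment of $v_t$ is held at $x_t'$ in each integral. Each of the at most $L+1$ terms is thereby
multiplied by a probability density evaluated at $x_t'$, and this density depends only on
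$(y,x_{1:t-1})$. Let $\psi$ be the sum of these densities, so that $m'\le\psi\,m_{t-1}$ and
$\int\psi\;dx_t'\le L+1$.

Combine this with \eqref{e-restart} for $s=t-1$, or with $m_0=m$ if $t=1$. We get $m'\le\rho'm$, where
$\rho'$ is a nonnegative function of $(x_{1:t-1},x_t')$ with integral at most $N(L+1)$. Hence
\[
\expec\sqrt{\frac{m'}{I'}}
\le\expec\sqrt{\frac mI\cdot\frac{\rho'}{\pi(x_{1:t-1},x_t')}}
\le\sqrt{N(L+1)M(\theta)},
\]
by the Cauchy--Schwarz inequality.
\end{proof}

\end{document}
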